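\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\wh}{\widehat}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\liml}{\overset{\mathcal{L}}{\longrightarrow}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title[Asymptotic normality of a recursive shift estimator]
{A short proof of asymptotic normality for a recursive shift estimator with unknown design density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Fraysse's central limit theorem for a Robbins--Monro estimator of a shift, in which the density of the observation times is replaced by a kernel estimator. The replacement subtracts a running mean from the noise. The resulting variables are still uncorrelated, and this is why the asymptotic variance does not change. The proof also shows that the original statement omits a boundary bias. We determine exactly when this bias is negligible, prove the theorem with the correct centring in every case, and show that reflecting the kernel at the endpoints removes the bias.
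\end{abstract}

\maketitle

\section{INTRODUCTION}

\noindent
Consider the regression model
\begin{equation}
\label{model}
Y_n=f(X_n-\theta)+\varepsilon_n,
\end{equation}
where the shape $f$ is an unknown periodic function and the shift $\theta$ is to be estimated. Models of this type go back to Lawton \textit{et al.} \cite{Lawton}. For their semiparametric theory, see Dalalyan \textit{et al.} \cite{DGT}, Gamboa \textit{et al.} \cite{GLM} and Vimond \cite{Vimond}. For random times $X_n$ with a known density $g$, Bercu and Fraysse \cite{BF} built a Robbins--Monro estimator satisfying
\begin{equation}
\label{clt}
\sqrt n\,(\wh\theta_n-\theta)\liml\cN(0,\xi^2(\theta)).
\end{equation}
Fraysse \cite{F} replaced $g$ by a recursive kernel estimator. The main result of that paper, Theorem 2.2, asserts that \eqref{clt} persists with the same variance. We know of no proof other than the original one. All our references to \cite{F} are to its arXiv version.

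That assertion needs a correction. Since $g$ jumps to zero at the ends of its support, the kernel estimator is biased there. We shall see that, under the hypotheses of \cite{F}, the convergence \eqref{clt} holds if and only if $\sin(2\pi\theta)f(1/2-\theta)=0$. It always holds after a deterministic recentring, and it always holds as written if the kernel is reflected at the endpoints. One argument gives all these statements, for the whole range of bandwidths of \cite{F} and under weaker assumptions on $f$ and on the errors.

The argument is as follows. When $g$ is known, the algorithm is driven to first order by independent centred variables $Z_k$. When $g$ is estimated, it is driven by
\begin{equation}
\label{eta}
\eta_k=Z_k-\frac1{k-1}\sum_{i<k}\dE[Z_i|X_i].
\end{equation}
This representation is already in \cite{F}, where its two parts are treated as the coordinates of a vector martingale and the equality of the variances comes from a final cancellation. We observe instead that the $\eta_k$ are uncorrelated, which gives the variance at once. To reach \eqref{eta}, we use a single supermartingale inequality twice. It yields first consistency, then a rate good enough to make the recursion telescope with deterministic weights. The stopping times, random products, martingale limit theorems, covariance matrix and case distinctions of \cite{F} are no longer needed.

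The ingredients are classical. The orthogonality of \eqref{eta} is a variant of that of Helmert's transformation and of the recursive residuals of Brown \textit{et al.} \cite{BDE}. Consistency comes from the Robbins--Siegmund theorem \cite{RS}, as in \cite{BF,F}, and the reduction of a stochastic algorithm to a weighted sum goes back to Sacks \cite{Sacks}. We expand the inverse of the kernel estimator around its mean, as Delyon and Portier \cite{DP} do in a nonrecursive setting. Their Remark 2 also warns of boundary bias.

Section 2 describes the estimator and states the results. Section 3 contains the proofs.

\section{ESTIMATION PROCEDURE AND MAIN RESULTS}

\noindent
Let $I=[-1/2,1/2]$. Norms, and integrals with no specified domain, are taken over $I$. The errors $\varepsilon_n$ are independent and identically distributed, centred, of variance $0<\sigma^2<\infty$, and independent of $(X_n)$. We assume throughout that $|\theta|<1/4$ and that the following hypotheses of \cite{F} hold.
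\begin{itemize}
\item[$(\cH_1)$] The $X_n$ are independent, with a common density $g$ supported by $I$. On $I$, the function $g$ has two bounded derivatives and a positive minimum $C_g$.
\item[$(\cH_2)$] The function $f$ is even, bounded and $1$-periodic.
\end{itemize}
We also assume that $f_1=\int\cos(2\pi x)f(x)\,dx$ is not zero.

Let $K$ be an even Lipschitz probability density vanishing outside some interval $[-A,A]$. Put $K_h(x)=h^{-1}K(x/h)$ and $h_i=i^{-\alpha}$, where $0<\alpha<1$. We estimate $g$ on $I$ by
\[
\wh g_n(x)=\frac1n\sum_{i=1}^nk_i(x,X_i),
\]
where $k_i(x,y)$ is given by one of the three symmetric expressions
\begin{align}
&K_{h_i}(x-y),\tag{P}\\
&K_{h_i}(x-y)+K_{h_i}(x+y-1)+K_{h_i}(x+y+1),\tag{R}\\
&K_{h_i}(x-y)+K_{h_i}(x-y-1)+K_{h_i}(x-y+1).\tag{W}
\end{align}
The plain kernel (P) is the one used in \cite{F}. The reflected kernel (R) and the wrapped kernel (W) are standard boundary corrections, see \cite{Schuster} and \cite[Section 2.10]{Silverman}. The kernel (W) treats $I$ as a circle, and we consider it only when $g(-1/2)=g(1/2)$.

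Let $\pi_C$ be the projection onto $C=[-1/4,1/4]$. Starting from $\wh\theta_0\in C$, the estimator of the shift is
\[
\wh\theta_{n+1}=\pi_C\Bigl(\wh\theta_n+\frac{\operatorname{sign}(f_1)}{n+1}\,\wh T_{n+1}\Bigr),
\qquad
\wh T_{n+1}=\frac{\sin(2\pi(X_{n+1}-\wh\theta_n))}{\wh g_n(X_{n+1})}\,Y_{n+1}.
\]
We set $\wh T_{n+1}=0$ if $n=0$ or if the denominator vanishes. Almost surely this concerns finitely many steps, and the convention plays no role. Changing the signs of $f$ and of the errors does not affect $\wh\theta_n$. We therefore take $f_1>0$ and write $\lambda=2\pi f_1$.

Fix an exponent $0<\tau<\min(\alpha,(1-\alpha)/2)$. When $1/4<\alpha<1/2$, we can and do choose $\tau>1/4$. Define
\[
g_n(x)=\dE[\wh g_n(x)],\qquad G_n=\bigl\{\|\wh g_n-g_n\|_\infty\le n^{-\tau}\bigr\}.
\]

\begin{lem}
\label{lemdensity}
We have $\|g_n-g\|_1=O(n^{-\alpha})$ and $\dP(G_n^c)=O(n^{-2})$. There is an integer $n_0\ge1$ such that, for $n\ge n_0$, we have $g_n\ge C_g/3$ and, on the event $G_n$, $\wh g_n\ge C_g/4$.
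\end{lem}
\begin{proof}
See Section \ref{secdensity}.
\end{proof}

\noindent
This is enough for strong consistency, with a rate.

\begin{thm}
\label{thmas}
For all $0<\alpha<1$ and $0<\mu<\min(\lambda,2\tau)$,
\[
(\wh\theta_n-\theta)^2=O(n^{-\mu})\qquad\textnormal{a.s.}
\]
Almost surely, the projection $\pi_C$ is active at finitely many steps only.
\end{thm}
\begin{proof}
See Section \ref{secas}.
\end{proof}

\noindent
The next lemma describes the drift of the algorithm at the true parameter. Put
\[
u(x)=\sin(2\pi(x-\theta))f(x-\theta),\qquad a(x)=\frac{u(x)}{g(x)},
\]
so that $\dE[a(X_1)]=\int u=0$ by $(\cH_2)$. For $n\ge n_0$, let
\[
\bar a_n=\frac1n\sum_{i=1}^na(X_i),\qquad b_n=\int\frac{ug}{g_n}.
\]

\begin{lem}
\label{lemdrift}
If $1/4<\alpha<1/2$, then
\[
\dE\Bigl[\Bigl|\int\frac{ug}{\wh g_n}-b_n+\bar a_n\Bigr|\,\ind_{G_n}\Bigr]=o(n^{-1/2}).
\]
\end{lem}
\begin{proof}
See Section \ref{secdrift}.
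\end{proof}

\noindent
When $4\pi f_1>1$, that is $\lambda>1/2$, the variance in \eqref{clt} is
\[
\xi^2(\theta)=\frac{\varphi(\theta)}{2\lambda-1},\qquad
\varphi(\theta)=\int\frac{\sin^2(2\pi(x-\theta))}{g(x)}\bigl(f^2(x-\theta)+\sigma^2\bigr)\,dx.
\]
Our centring is the deterministic sequence
\[
\beta_n=n^{-\lambda}\sum_{k=n_0+1}^nk^{\lambda-1}b_{k-1}.
\]

\begin{thm}
\label{thmclt}
Suppose that $4\pi f_1>1$ and $1/4<\alpha<1/2$. Then, for each of the three kernels,
\begin{equation}
\label{cltcentred}
\sqrt n\,(\wh\theta_n-\theta-\beta_n)\liml\cN(0,\xi^2(\theta)).
\end{equation}
The centring behaves as follows.
\begin{itemize}
\item[(i)] For \textnormal{(R)} and \textnormal{(W)}, $\beta_n=o(n^{-1/2})$. Hence \eqref{clt} holds.
\item[(ii)] For \textnormal{(P)}, if $f$ is Lipschitz,
\[
\beta_n=\sin(2\pi\theta)f(1/2-\theta)\,\kappa_n+o(n^{-1/2}),
\]
where $n^\alpha\kappa_n$ stays between two positive constants. Hence \eqref{clt} holds if $\sin(2\pi\theta)f(1/2-\theta)=0$. Otherwise $\sqrt n\,|\wh\theta_n-\theta|$ tends to infinity in probability.
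\end{itemize}
\end{thm}
\begin{proof}
See Section \ref{secclt}.
\end{proof}

\begin{rem}
Theorem 2.2 of \cite{F} assumes in addition that $f$ has two bounded derivatives and that the errors have a moment of order greater than $2$. Theorem \ref{thmclt} thus covers every situation considered there. The example $g=1$, $f(x)=\cos(2\pi x)$, $\theta=1/8$, with Gaussian errors, meets all those assumptions, and (ii) shows that \eqref{clt} fails for it. The discrepancy comes from Lemma 2.1 of \cite{F}, which claims that $\wh g_n\to g$ uniformly on $I$. For the kernel \textnormal{(P)}, one has in fact $g_n(1/2)\to g(1/2)/2$.
\end{rem}

\section{PROOFS}

\noindent
Constants in $O(\cdot)$ are deterministic unless the relation is marked a.s. Let $\cF_n$ be the $\sigma$-algebra generated by $\wh\theta_0$ and the observations up to time $n$. Besides Lindeberg's central limit theorem for independent variables, we use two standard results.

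\emph{Bernstein's inequality.} If $V_1,\dots,V_n$ are independent and centred, with $|V_i|\le B$ and $\sum\dE[V_i^2]\le v$, then for $t>0$,
\[
\dP\Bigl(\Bigl|\sum V_i\Bigr|>t\Bigr)\le2\exp\Bigl(-\frac{t^2}{2v+2Bt/3}\Bigr).
\]

\emph{The Robbins--Siegmund theorem} \cite{RS}. Let $U_n,A_n,B_n$ be nonnegative adapted variables such that $\dE[U_{n+1}|\cF_n]\le U_n+A_n-B_n$ and $\sum A_n<\infty$ a.s. Then, almost surely, $U_n$ has a finite limit and $\sum B_n<\infty$. For integrable $U_n$, it suffices that the inequality hold from some random index on, since the finitely many defects can be added to $A_n$.

\subsection{Proof of Lemma \ref{lemdensity}.}
\label{secdensity}
For a function $v$ on $I$, let $Q_iv(x)=\int k_i(x,y)v(y)\,dy$. This is the restriction to $I$ of $K_{h_i}*\tilde v$, where $\tilde v$ extends $v$ as follows. In case (P), it is zero outside $I$. In cases (R) and (W), it is obtained on $[-3/2,3/2]$ by reflection or by periodicity, and it is zero elsewhere. The usual properties of approximate identities give
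\begin{equation}
\label{Q}
\|Q_iv\|_\infty\le\|v\|_\infty,\qquad\|Q_iv\|_2\le\sqrt3\,\|v\|_2,\qquad\|Q_iv-v\|_2\to0
\end{equation}
for bounded $v$.

Let $J_i=\{x\in I:|x|\ge1/2-Ah_i\}$, a set of measure $O(h_i)$. Outside $J_i$, we have $Q_i1=1$ and, by Taylor's formula and the symmetry of $K$, $Q_ig-g=O(h_i^2)$. On $J_i$, we have $Q_ig-g\,Q_i1=O(h_i)$, because $\tilde g$ is Lipschitz on its support. Therefore
\begin{equation}
\label{bias}
0\le1-Q_i1\le\ind_{J_i},\qquad\|Q_ig-g\,Q_i1\|_1=O(h_i^2).
\end{equation}
In particular $\|Q_ig-g\|_1=O(h_i)$. Since $g_n=n^{-1}\sum_{i\le n}Q_ig$, this proves the first claim.

Once $Ah_i\le1/2$, at least one half of $[x-Ah_i,x+Ah_i]$ lies in $I$ for each $x\in I$, so that $Q_i1\ge1/2$. We may thus choose $n_0$ such that, for $n\ge n_0$,
\begin{equation}
\label{w}
w_n:=\frac1n\sum_{i=1}^nQ_i1\ge\frac13,\qquad n^{-\tau}\le\frac{C_g}{12}.
\end{equation}
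As $g_n\ge C_gw_n$, both lower bounds follow.

For fixed $x$ and $i\le n$, the variables $k_i(x,X_i)$ are independent, nonnegative and $O(n^\alpha)$, with means at most $\|g\|_\infty$. Their variances are therefore $O(n^\alpha)$. By Bernstein's inequality, for some $c>0$ independent of $x$,
\[
\dP\bigl(|\wh g_n(x)-g_n(x)|>n^{-\tau}/2\bigr)\le2\exp(-cn^{1-\alpha-2\tau}).
\]
Here $1-\alpha-2\tau>0$, and $\wh g_n-g_n$ has Lipschitz constant $O(n^2)$. A union bound over a grid of mesh $n^{-3}$ gives $\dP(G_n^c)=O(n^{-2})$. \qed

\subsection{Proof of Theorem \ref{thmas}.}
\label{secas}
For $n\ge n_0$, let $\rho_n=g/\wh g_n$ on $G_n$ and $\rho_n=1$ otherwise. Lemma \ref{lemdensity} gives
\begin{equation}
\label{rho}
\|\rho_n\|_\infty=O(1),\qquad\|\rho_n-1\|_1=O(n^{-\tau}).
\end{equation}
The variable
\[
T_{n+1}=\rho_n(X_{n+1})\,\frac{\sin(2\pi(X_{n+1}-\wh\theta_n))}{g(X_{n+1})}\,Y_{n+1}
\]
equals $\wh T_{n+1}$ on $G_n\in\cF_n$. By the Borel--Cantelli lemma, $G_n$ almost surely occurs for all large $n$. We have $\dE[T_{n+1}^2|\cF_n]=O(1)$ and $\dE[T_{n+1}|\cF_n]=\phi_n(\wh\theta_n)$, where
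\[
\phi_n(t)=\int\sin(2\pi(x-t))f(x-\theta)\rho_n(x)\,dx.
\]
By $(\cH_2)$, the same integral without $\rho_n$ equals $\phi(t)=f_1\sin(2\pi(\theta-t))$. Hence, uniformly in $t$,
\begin{equation}
\label{phi}
|\phi_n(t)-\phi(t)|+|\phi_n'(t)-\phi'(t)|=O(n^{-\tau}).
\end{equation}

Put $\delta_n=\wh\theta_n-\theta$ and write $\phi(\wh\theta_n)=-\lambda_n\delta_n$, with $\lambda_n=\lambda$ if $\delta_n=0$. Since $|\delta_n|\le1/4+|\theta|<1/2$, the $\lambda_n$ are bounded below by a positive constant. By \eqref{phi} and the inequality $2xy\le\lambda_nx^2+y^2/\lambda_n$,
\[
2\delta_n\phi_n(\wh\theta_n)\le-2\lambda_n\delta_n^2+O(n^{-\tau}|\delta_n|)\le-\lambda_n\delta_n^2+O(n^{-2\tau}).
\]
Projecting onto $C$ does not increase the distance to $\theta$, and $2\tau<1$. Consequently, on $G_n$,
\begin{equation}
\label{key}
\dE[\delta_{n+1}^2|\cF_n]\le\Bigl(1-\frac{\lambda_n}{n+1}\Bigr)\delta_n^2+O(n^{-1-2\tau}).
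\end{equation}
By the Robbins--Siegmund theorem, $\delta_n^2$ converges and $\sum\delta_n^2/n<\infty$ a.s., so $\delta_n\to0$ a.s. In particular $\wh\theta_{n+1}$ is eventually interior to $C$, and the projection is then inactive.

It also follows that $\lambda_n\to\lambda>\mu$, so that $(n+1)^\mu(1-\lambda_n/(n+1))\le n^\mu$ for large $n$. Multiplying \eqref{key} by $(n+1)^\mu$, we find that $U_n=n^\mu\delta_n^2$ satisfies
\[
\dE[U_{n+1}|\cF_n]\le U_n+O(n^{\mu-1-2\tau})
\]
from some random index on. Since $\mu<2\tau$, the same theorem shows that $U_n$ is almost surely bounded. \qed

\subsection{Proof of Lemma \ref{lemdrift}.}
\label{secdrift}
On $G_n$, we have
\[
\frac1{\wh g_n}=\frac1{g_n}-\frac{\wh g_n-g_n}{g_n^2}+O(n^{-2\tau})
\]
uniformly on $I$. Put $a_n=ug/g_n^2$. Then $\int ug/\wh g_n=b_n-L_n+O(n^{-2\tau})$ on $G_n$, where, by the symmetry of $k_i$,
\[
L_n=\int a_n(\wh g_n-g_n)=\frac1n\sum_{i=1}^n\bigl(Q_ia_n(X_i)-\dE[Q_ia_n(X_i)]\bigr).
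\]
The functions $a_n$ are deterministic and uniformly bounded, and $\|a_n-a\|_2^2=O(\|g_n-g\|_1)\to0$. Since $L_n-\bar a_n$ is an average of independent centred variables, \eqref{Q} yields
\begin{align*}
n\,\dE[(L_n-\bar a_n)^2]&\le\frac{\|g\|_\infty}n\sum_{i=1}^n\|Q_ia_n-a\|_2^2\\
&\le\|g\|_\infty\Bigl(6\|a_n-a\|_2^2+\frac2n\sum_{i=1}^n\|Q_ia-a\|_2^2\Bigr)\longrightarrow0.
\end{align*}
As $2\tau>1/2$, the lemma follows. \qed

\subsection{Proof of Theorem \ref{thmclt}.}
\label{secclt}
Let $p_{n,k}=n^{1/2-\lambda}k^{\lambda-1}$ for $n_0<k\le n$, and $p_{n,k}=0$ otherwise. Since $\lambda>1/2$, comparison with integrals gives
\begin{equation}
\label{weights}
\sum_kp_{n,k}^2\to\frac1{2\lambda-1},\qquad
\sum_kp_{n,k}k^{-s}\sim\frac{n^{1/2-s}}{\lambda-s}\quad(s\le1/2).
\end{equation}
Moreover $p_n^*:=\max_kp_{n,k}\le n^{-1/2}+n^{1/2-\lambda}\to0$. Hence, for every real sequence $x_k\to0$,
\begin{equation}
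\label{toeplitz}
\sum_kp_{n,k}^2x_k\to0,\qquad\sum_kp_{n,k}k^{-1/2}x_k\to0.
\end{equation}

\medskip\noindent
\emph{Reduction to a weighted sum.} The variables
\[
Z_k=\frac{\sin(2\pi(X_k-\theta))}{g(X_k)}\,Y_k
\]
are independent and identically distributed, with $\dE[Z_k|X_k]=a(X_k)$, mean zero and variance $\varphi(\theta)$. As in \eqref{eta}, put $\eta_k=Z_k-\bar a_{k-1}$. We introduce the two remainders
\[
m_{n+1}=T_{n+1}-\phi_n(\wh\theta_n)-Z_{n+1},\qquad r_n=\phi_n(\theta)-b_n+\bar a_n.
\]
The first is the martingale difference obtained by conditionally centring $T_{n+1}-Z_{n+1}$, and
\[
|T_{n+1}-Z_{n+1}|\le C_g^{-1}\bigl(|\rho_n(X_{n+1})-1|+2\pi|\delta_n|\bigr)|Y_{n+1}|.
\]
Thus $\dE[m_{n+1}^2]=O(n^{-\tau}+\dE[\delta_n^2])\to0$, by \eqref{rho} and bounded convergence. The second is uniformly bounded, so Lemma \ref{lemdrift} and $\dP(G_n^c)=O(n^{-2})$ give $\dE|r_n|=o(n^{-1/2})$.

Since $\min(\lambda,2\tau)>1/2$, Theorem \ref{thmas} gives $\delta_n^2=o(n^{-1/2})$ a.s. By \eqref{phi} and Taylor's formula, almost surely,
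\[
\phi_n(\wh\theta_n)-\phi_n(\theta)=\phi(\wh\theta_n)+O(n^{-\tau}|\delta_n|)=-\lambda\delta_n+o(n^{-1/2}).
\]
Now $\delta_{n+1}=\delta_n+T_{n+1}/(n+1)$ for all large $n$, and $1-\lambda/(n+1)=(n/(n+1))^\lambda+O(n^{-2})$. Therefore, almost surely,
\[
(n+1)^\lambda\delta_{n+1}-n^\lambda\delta_n=(n+1)^{\lambda-1}\bigl(b_n+\eta_{n+1}+m_{n+1}+r_n+o(n^{-1/2})\bigr).
\]
Summing from $n_0$ and using \eqref{toeplitz} along each path, we obtain
\[
\sqrt n\,(\delta_n-\beta_n)=\sum_kp_{n,k}(\eta_k+m_k+r_{k-1})+o(1)\qquad\text{a.s.}
\]
By \eqref{toeplitz} again, $\sum_kp_{n,k}m_k\to0$ in $L^2$ and $\sum_kp_{n,k}r_{k-1}\to0$ in $L^1$. To prove \eqref{cltcentred}, it remains to find the limit law of $S_n=\sum_kp_{n,k}\eta_k$.

\medskip\noindent
\emph{The limit law.} Let $\nu=\dE[a^2(X_1)]$ and $n_0<j<k$. The variable $Z_k$ is centred and independent of $\eta_j$, so
\[
\dE[\eta_j\eta_k]=\dE[\bar a_{j-1}\bar a_{k-1}]-\dE[Z_j\bar a_{k-1}]=\frac{\nu}{k-1}-\frac{\nu}{k-1}=0.
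\]
Also $\dE[\eta_k^2]=\varphi(\theta)+\nu/(k-1)$. By \eqref{weights} and \eqref{toeplitz},
\[
\dE[S_n^2]=\sum_kp_{n,k}^2\,\dE[\eta_k^2]\longrightarrow\frac{\varphi(\theta)}{2\lambda-1}=\xi^2(\theta).
\]
Collecting the terms that involve each observation, we write $S_n$ as the sum over $i\le n$ of the independent centred variables
\[
\zeta_{n,i}=p_{n,i}Z_i-q_{n,i}\,a(X_i),\qquad q_{n,i}=\sum_{k>i}\frac{p_{n,k}}{k-1}\le p_n^*(1+\log n).
\]
Fix $\epsilon>0$. For large $n$, we have $q_{n,i}\|a\|_\infty\le\epsilon/2$ for every $i$. Then $|\zeta_{n,i}|>\epsilon$ implies $|\zeta_{n,i}|\le2p_{n,i}|Z_i|$, and so
\[
\sum_i\dE\bigl[\zeta_{n,i}^2\ind_{\{|\zeta_{n,i}|>\epsilon\}}\bigr]
\le4\,\dE\bigl[Z_1^2\ind_{\{2p_n^*|Z_1|>\epsilon\}}\bigr]\sum_ip_{n,i}^2\longrightarrow0.
\]
Lindeberg's theorem gives $S_n\liml\cN(0,\xi^2(\theta))$, which proves \eqref{cltcentred}.

\medskip\noindent
\emph{The centring.} As $2\alpha<1$, averaging \eqref{bias} gives $\|g_n-gw_n\|_1=O(n^{-2\alpha})$. By \eqref{w} and $\int u=0$,
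\[
b_n=\int u\Bigl(\frac1{w_n}-1\Bigr)+O(n^{-2\alpha}).
\]
Since $2\alpha>1/2$, \eqref{toeplitz} shows that a term $O(n^{-2\alpha})$ in $b_n$ contributes $o(1)$ to $\sqrt n\,\beta_n=\sum_kp_{n,k}b_{k-1}$. For (R) and (W), we have $Q_i1=1$ as soon as $Ah_i\le1$. Hence $\|1-w_n\|_\infty=O(1/n)$, and (i) follows.

For (P) with $f$ Lipschitz, the function $u$ is Lipschitz and takes the same value $u_*=\sin(2\pi\theta)f(1/2-\theta)$ at both ends of $I$. By \eqref{bias} and \eqref{w},
\[
\int|u-u_*|\Bigl(\frac1{w_n}-1\Bigr)\le\frac3n\sum_{i=1}^n\int_{J_i}|u-u_*|=O(n^{-2\alpha}).
\]
Thus $b_n=u_*c_n+O(n^{-2\alpha})$, where $c_n=\int(1/w_n-1)$ lies between $\|1-w_n\|_1$ and $3\|1-w_n\|_1$. By Fubini's theorem,
\[
\|1-w_n\|_1=\frac1n\sum_{i=1}^n\int_\dR K(t)\min(h_i|t|,1)\,dt\sim\frac{n^{-\alpha}}{1-\alpha}\int_\dR|t|K(t)\,dt.
\]
By \eqref{weights} with $s=\alpha$, the sequence $\kappa_n=n^{-1/2}\sum_kp_{n,k}c_{k-1}$ is of exact order $n^{-\alpha}$, and $\beta_n=u_*\kappa_n+o(n^{-1/2})$. Since $\alpha<1/2$, this and \eqref{cltcentred} prove (ii). \qed

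\end{document}
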